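# Polynomial Body Order Gives Complete Descriptors of Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many invariant models describe a point cloud by pooling over its $\nu$-point clusters, each taken up to rotation. Small values of $\nu$ are known to confuse distinct clouds. In three or more dimensions, existing completeness guarantees require $\nu$ to grow with the number of points $N$. We prove that $\nu=\mathrm{poly}(d)$ determines every labelled cloud of distinct points in $\mathbb R^d$, whatever its size, and that $\nu\ge d$ is necessary. The proof has two parts. An argument with arithmetic heights finds a small subcloud whose placements lie in few cosets of a finite abelian group. A 2-adic interpolation argument then isolates one coset. We extend the result to rigid motions and to networks of finite width.

## 1 Introduction

A standard way to make a model of atomic environments invariant is to sum an invariant function over all $\nu$-tuples of neighbours. The number $\nu$ is the *correlation order*. Counting the central atom, $\nu+1$ is the *body order*. This design underlies the power spectrum and bispectrum (Bartók et al., 2013), moment tensor potentials (Shapeev, 2016), the atomic cluster expansion (Dusson et al., 2022), and many-body aggregation in geometric graph networks (Joshi et al., 2023). Two clouds with the same $\nu$-point clusters receive the same prediction, however large the decoder is. We ask for the smallest order at which this happens only for congruent clouds.

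In the plane, 18-point subsets determine a finite set up to rigid motion (Pebody et al., 2003). In $\mathbb R^3$, Pozdnyakov et al. (2020) found distinct environments that agree at order 3, and Domina and Ceriotti (2026) found a pair that agrees at order 7. Nigam et al. (2024) point out that no finite order has been proved complete. The available guarantees use all $N$ neighbours, or a number logarithmic in $N$.

**Table 1.** Bounds on the smallest complete order.

| Work | Dimension | Bound | Upper bound independent of $N$ |
|---|---|---|---|
| Domina and Ceriotti (2026) | $3$ | $\ge 8$ | n/a |
| Dusson et al. (2022); Hordan et al. (2026) | $3$ | $\le N$ | no |
| Counting method of Alon et al. (1989) | fixed | $O(\log N)$ | no |
| Pebody et al. (2003), rigid motions | $2$ | $\le 18$ | yes |
| This paper | $d\ge3$ | between $d$ and $\mathrm{poly}(d)$ | yes |

**Our Contribution.** We show that the smallest complete order is $d^{\Theta(1)}$. The upper bound holds for every subgroup of $O(d)$ and every set of labels. It assumes neither genericity nor a minimum separation.

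**Practical Implications.** A single pooling stage of fixed body order is universal for environments of every size. Larger environments require more features, but not more points per interaction. In high dimensions, the required interaction size grows only polynomially.

## 2 Preliminaries

### 2.1 Notation and Problem Setup

A *cloud* $X$ is a finite set of distinct points of $\mathbb R^d$, each with a label. A subgroup $G\le O(d)$ moves points and preserves labels. We write $X\sim Y$ if $Y=gX$ for some $g\in G$, and $\mathrm{Aut}(X)=\{g\in G:gX=X\}$. For a labelled point $p$, let $f_X(p)\in\{0,1\}$ indicate whether $p\in X$. The symbol $\mathrm{poly}$ denotes a polynomial bound with absolute constants.

**Definition 2.1 (Correlation).** $C_\nu(X)$ is the multiset of $G$-orbits of the ordered tuples in $X^\nu$. Order $\nu$ is *complete* if $C_\nu(X)=C_\nu(Y)$ always implies $X\sim Y$.

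Deleting coordinates shows that $C_\nu$ determines $C_k$ for $k\le\nu$. If $p_1,\dots,p_k$ span $\mathbb R^d$, their orbit has multiplicity
$$\sum_{g\in G}\prod_{i=1}^k f_X(gp_i).\tag{1}$$

**Definition 2.2 (Probe).** A *probe of order $k$* is a polynomial $u$ of degree at most $k$, over a field of characteristic zero, in variables indexed by labelled points. Substituting $f_X(gp)$ for the variable $p$ gives a function $u_X(g)$ on $G$.

We omit the subscript when $X$ is fixed. A right translate $g\mapsto u(gh)$ is a probe of the same order.

Let $T$ be a finite abelian group, with character group $\widehat T$ written additively. A function has *type* $\chi$ if $u(gt)=\chi(t)u(g)$ for $t\in T$, and is *$T$-invariant* if it has type $0$. Averaging over $T$ splits a probe into types without increasing its order. Every finite abelian subgroup of $O(d)$ is generated by $d$ elements, since it is diagonalizable over $\mathbb C$.

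### 2.2 The Abelian Case

The next two lemmas adapt the Fourier argument of Grünbaum and Moore (1995) and Pebody (2004). We need the first in characteristic two as well as zero.

**Lemma 2.3 (Alignment).** Let $T$ be a finite abelian group generated by $d$ elements, and work over an algebraically closed field in which $|T|\ne0$. Let $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ be translation-invariant spaces of functions on $T\times\{0,1\}$, with $\mathcal A_i\mathcal A_j\subseteq\mathcal A_{i+j}$. Say that a copy of $T$ *carries $\chi$ at level $j$* if some element of $\mathcal A_j$ of type $\chi$ is nonzero on it. Suppose that:

1. a copy carrying $\chi$ at level 1 carries every multiple of $\chi$ at level $K$;
2. every invariant element of $\mathcal A_{(2d+1)K}$ has the same value on both copies.

Then there is $t\in T$ such that $u(1,1)=u(t,0)$ for all $u\in\mathcal A_1$.

*Proof.* Let $\mathcal C$ be the union of the groups $\langle\chi\rangle$ over the characters carried by copy 0 at level 1. For $\chi\in\mathcal C$, choose $u_\chi\in\mathcal A_K$ of type $\chi$ with $u_\chi(1,0)=1$, and put $\theta(\chi)=u_\chi(1,1)$. By condition 2, $\prod\theta(\chi_i)=1$ whenever at most $2d+1$ elements of $\mathcal C$ sum to zero. In particular, $\theta$ is a homomorphism on each cyclic subgroup in $\mathcal C$.

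By Burnside's basis theorem, the $p$-part of $\langle\mathcal C\rangle$ is generated by $d$ elements of $\mathcal C$. Each of its elements is therefore a sum of $d$ elements of $\mathcal C$. The relations of lengths $2d$ and $2d+1$ show that multiplying the values of $\theta$ along such a sum defines a homomorphism. The product of these homomorphisms over all primes extends $\theta$. Hence $\theta(\chi)=\chi(t)$ for some $t\in T$.

Let $u\in\mathcal A_1$ have type $\chi$. If $\chi\in\mathcal C$, apply condition 2 to $uu_{-\chi}$. Otherwise $u$ vanishes on copy 0. It also vanishes on copy 1, since otherwise its product with a suitable element of type $-\chi$ would violate condition 2. ∎

**Lemma 2.4 (Multiples).** If a probe of order $k$ and type $\chi$ is nonzero at $g$, then every multiple of $\chi$ is the type of a probe of order $3k$ that is nonzero at $g$.

*Proof.* Some monomial $m$ of order $k$ has $\sum_t\chi(t)^{-1}m(gt)\ne0$. Its values are rational, so Galois conjugation gives the same conclusion for every generator of $\langle\chi\rangle$. By the Chinese remainder theorem, every element of a finite cyclic group is a sum of two or three generators. Multiply the corresponding probes. ∎

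### 2.3 Obstacles in Higher Dimensions

For $d\ge3$, the rotations that match parts of a cloud can generate a free group, where Lemma 2.3 does not apply. Finite groups pose a second problem. Their abelian subgroups can have index $J$ exponential in $d$. Averages over the $J$ cosets take many values, and separating them by power sums costs order $J$. A polynomial bound requires reducing this cost to $\mathrm{poly}(d,\log J)$.

## 3 Main Results

**Theorem 3.1.** There is an absolute constant $C$ such that:

- for every $d\ge2$ and every $G\le O(d)$, order $d^C$ is complete;
- for $d\ge3$ and $G\in\{O(d),SO(d)\}$, order $d-1$ is not complete.

In particular, one finite body order distinguishes all atomic environments in $\mathbb R^3$.

**Comparison with Prior Results.** Complete architectures are known that insert a nonlinearity between several pooling stages (Delle Rose et al., 2023; Nigam et al., 2024). Their pooled features involve arbitrarily many points at once. Theorem 3.1 concerns the correlations themselves. Hordan et al. (2026) show that the polynomial *degree* of separating invariants must grow quadratically in $N$. The number of points in each term, by contrast, need not grow with $N$.

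## 4 Proof Outline

The upper bound takes three steps.

1. We find a small subcloud whose placements lie in $2^{\mathrm{poly}(d)}$ cosets of a finite abelian group.
2. We construct a probe that selects one coset, up to symmetries of the cloud.
3. We transfer this probe to any cloud with the same correlations and apply Lemma 2.3.

Full proofs of the first two steps are in the appendices.

### 4.1 Anchor

For a spanning subset $\sigma\subseteq X$, let $S(\sigma)=\{g\in O(d):g\sigma\subseteq X\}$, ignoring labels. This set is finite and contains $1$.

**Definition 4.1 (Anchor).** A *$J$-anchor* is a spanning subset $\sigma\subseteq X$, together with a finite abelian group $T\le O(d)$, such that $S(\sigma)$ normalizes $T$ and meets at most $J$ cosets of $T$.

**Theorem 4.2.** Every spanning cloud has a $J$-anchor with $|\sigma|\le\mathrm{poly}(d)$ and $\log J\le\mathrm{poly}(d)$.

The proof repeatedly lowers the dimension of a group whose cosets cover $S(\sigma)$. Let $\mathfrak s$ be a complex semisimple Lie algebra of dimension $n>0$, and let $\mathbf G=\mathrm{Aut}(\mathfrak s)\subseteq GL_n$.

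A set $F\subseteq\mathbf G$ is *$D$-dense* if there is a component $Z$ of $\mathbf G$ such that every polynomial of degree at most $D$ vanishing on $F\cap Z$ vanishes on $Z$. Otherwise $F$ is *$D$-thin*. For nonempty $\tau\subseteq A\subseteq\mathbf G$, put $S_A(\tau)=\{g\in\mathbf G:g\tau\subseteq A\}$.

**Proposition 4.3 (Thinning).** There are $K,D\le\mathrm{poly}(n)$ such that every finite nonempty $A\subseteq\mathbf G$ has a subset $\tau$ of size at most $K$ for which $S_A(\tau)$ is $D$-thin.

**Lemma 4.4 (Subgroup Reduction).** Let $F\subseteq\mathbf G$ be finite, nonempty and $D$-thin. There are $\tau\subseteq F$ of size $\mathrm{poly}(n,D)$ and a connected algebraic subgroup $\mathbf H$ of dimension less than $n$ such that $S_F(\tau)$ normalizes $\mathbf H$ and meets at most $2^{\mathrm{poly}(n,D)}$ of its cosets. If $F$ consists of real points for a real form of $\mathfrak s$, then $\mathbf H$ is defined over $\mathbb R$.

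### 4.2 Isolation

Given an anchor, replace $T$ by $T\cap G$. The set $S(\sigma)\cap G$ still normalizes $T$ and meets at most $J$ of its cosets.

**Theorem 4.5 (Isolation).** There is a probe $e$ of order $\mathrm{poly}(d,|\sigma|,\log J)$ such that $e_X(1)\ne0$ and $e_X$ vanishes outside $\mathrm{Aut}(X)\,T$.

Modulo 2, integer-valued probes are Boolean, and interpolation on $J$ points costs degree $\log_2J$. The main work is to show that reduction modulo 2 keeps different cosets distinguishable.

### 4.3 Proof of Theorem 3.1

**Upper bound.** Suppose $C_\nu(X)=C_\nu(Y)$ for a sufficiently large $\nu=\mathrm{poly}(d)$. A basis of either span has a congruent copy in the other cloud. After moving $Y$, the spans therefore coincide. Restrict to this subspace and replace $G$ by the group that its stabilizer induces there. Formula (1) then holds for tuples spanning the subspace, and we use only such tuples. The zero-dimensional case is immediate, so we may assume that $X$ spans.

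Take $\sigma,T,e$ from Theorems 4.2 and 4.5, and set $\alpha(g)=\prod_{s\in\sigma}f(gs)$. For a rational probe $u$ of order at most $(\nu-|\sigma|)/2$, formula (1) gives
$$\sum_g\alpha_X(g)u_X(g)^2=\sum_g\alpha_Y(g)u_Y(g)^2.$$
Thus $\alpha u$ vanishes identically on $X$ exactly when it does on $Y$. This equality of kernels persists over every extension of $\mathbb Q$.

Since $(\alpha e)_X(1)\ne0$, there is $g_0$ with $(\alpha e)_Y(g_0)\ne0$. Let $u$ be the $T$-average of a monomial of order $3(2d+1)$. Then $\alpha e\cdot(u-u_X(1))$ vanishes on $X$, so $u_Y(g_0)=u_X(1)$.

Apply Lemma 2.3 to complex probes, evaluated on $T$ for $X$ and on $g_0T$ for $Y$. Lemma 2.4 supplies $K=3$. We obtain $t\in T$ with $f_Y(g_0p)=f_X(tp)$ for every $p$, so $X\sim Y$.

**Lower bound.** Choose $x_1,\dots,x_d$ with Gram matrix $I+B/3$, where $B$ is the adjacency matrix of a $d$-cycle. Choose $y_1,\dots,y_d$ in the same way, with the sign of one edge reversed. Put $X=\{\pm x_i\}$ and $Y=\{\pm y_i\}$.

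The product of the signs around the cycle is a congruence invariant, so $X\not\sim Y$. On any proper subset of the indices, sign changes of the vectors make the Gram matrices equal. These vectors do not span, so the matching isometry can be taken in $SO(d)$. Grouping tuples by the indices they use gives $C_{d-1}(X)=C_{d-1}(Y)$. ∎

## 5 Extensions

**Rigid Motions.** The upper bound also holds for every subgroup $G$ of the Euclidean group. The smallest enclosing ball of $X$ is the smallest enclosing ball of a subset $\sigma'$ of at most $d+1$ points. Equal correlations force the balls of $X$ and $Y$ to have equal radii. Move $Y$ so that it contains $\sigma'$. By uniqueness of the smallest ball, every isometry taking $\sigma'$ into $X$ or $Y$ fixes the common centre. Now run Section 4.3 for the stabilizer of the centre, appending $\sigma'$ to every tuple.

**Finite Width.** Consider unlabelled clouds, with $G=O(d)$ and $\nu=d^C$.

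**Corollary 5.1.** For every $N$ there is a polynomial map $\phi:\mathbb R^{\nu\times\nu}\to\mathbb R^{2dN+1}$ such that
$$\Phi(X)=\sum_{(x_1,\dots,x_\nu)\in X^\nu}\phi\big((\langle x_i,x_j\rangle)_{i,j}\big)$$
separates noncongruent $N$-point clouds. On any compact family of such clouds, every continuous invariant function equals $\rho\circ\Phi$ for a continuous $\rho$.

*Proof.* The multiset of Gram matrices determines $C_\nu(X)$. Wang et al. (2024) construct, for each multiset size and feature dimension, a polynomial feature map whose sum is injective on multisets. With Theorem 3.1, this gives a separating $\Phi$ of some finite width. Its differences form a semialgebraic set of dimension at most $2dN$. A generic linear map to $\mathbb R^{2dN+1}$ therefore annihilates no nonzero difference, as in Dym and Gortler (2024). Finally, a continuous map from a compact space onto its image is a quotient map, which gives the continuity of $\rho$. ∎

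## 6 Conclusion

The correlation order needed to distinguish all point clouds is polynomial in the dimension and independent of the number of points.

**Limitations.** The exponent from our proof is large, and we have not optimized it. The smallest complete order in $\mathbb R^3$ remains open. We prove exact separation of clouds of distinct points, and make no claim about stability or weighted densities.

## A Preliminary Definitions and Facts

**Counting.** We use three standard bounds. For the first two, see Heintz (1983).

- A subset of $\mathbb C^r$ defined by equations of degree at most $D$ has at most $D^r$ irreducible components.
- Any $m$ polynomials of degree at most $D$ on $\mathbb C^r$ have at most $(mD+1)^r$ zero patterns.
- A family of VC dimension $v$ cuts out at most $(m+1)^v$ subsets of an $m$-point set.

**Places.** Fix a Chevalley basis of $\mathfrak s=\bigoplus_i\mathfrak s_i$, where the $\mathfrak s_i$ are simple. Then $\mathbf G$ has dimension $n$ and at most $n!$ components, each defined over $\mathbb Q$. Its identity component $\mathbf G^\circ$ has no nontrivial characters.

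Let $\mathbb F$ be a number field. Normalize its absolute values to extend those of $\mathbb Q$, and put $w_v=[\mathbb F_v:\mathbb Q_v]/[\mathbb F:\mathbb Q]$. The weights above any place of $\mathbb Q$ sum to 1. The product formula states that $\sum_vw_v\log|a|_v=0$ for $a\ne0$. Let $\epsilon_v$ be 1 at archimedean places and 0 elsewhere.

At an archimedean place, let $L_v=\mathbb C$, and give $\mathfrak s$ the Hermitian Killing norm of its standard compact form. At a finite place, let $L_v$ be a complete algebraically closed extension of $\mathbb F_v$ with value group $\mathbb R_{>0}$, and use the sup norm in the Chevalley basis. Let $U_v$ be the group of isometries in $\mathbf G(L_v)$, and put $U_v^\circ=U_v\cap\mathbf G^\circ$. Define
$$\ell_v(g)=\sum_i\log\|g|_{\mathfrak s_i}\|_v.$$

We use the following facts (Bruhat and Tits, 1972; Bridson and Haefliger, 1999).

- **Cartan decomposition.** The group $U_v$ meets every component. Every element of $\mathbf G^\circ(L_v)$ equals $utu'$, where $u,u'\in U_v^\circ$, and $t$ lies in the standard torus with $|\beta(t)|_v\ge1$ for all positive roots $\beta$. The norm of $t$ on $\mathfrak s_i$ is attained on the highest root vector. Consequently $g|_{\mathfrak s_i}$ and its inverse have the same norm, which is at least 1.
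- **Nonpositive curvature.** The space $\mathbf G(L_v)/U_v$, with base point $o$, has an invariant metric satisfying $\ell_v(g)/n\le d_v(o,go)\le n\ell_v(g)$. It contains a proper CAT(0) subspace $\mathcal X_v\ni o$ invariant under $\mathbf G(\mathbb F_v)$. This is the symmetric space or the building over $\mathbb F_v$.

**Heights.** A *gauge* is a family $P_v\in\mathbf G^\circ(L_v)$ with $P_v=1$ for almost all $v$. For $g\in\mathbf G(\mathbb F)$, write
$$g_v=P_v^{-1}gP_v,\qquad h_P(g)=\sum_vw_v\ell_v(g_v).$$
For a finite set $F$, put $h(F)=\inf_P\max_{g\in F}h_P(g)$.

## B Proofs for Thinning

We show that a dense set has height bounded below, that it can prevent cancellation of heights in a product, and that a small sample nearly determines the centre of a finite set.

### B.1 A Height Gap

Breuillard (2011) proved a height gap for all finite sets that generate a group that is not virtually solvable. We need a polynomial gap, but only for dense sets. The proof uses a Frobenius congruence in the spirit of Dobrowolski (1979).

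**Lemma B.1.** If a finite set $F\subseteq\mathbf G(\mathbb F)$ is $12n^4$-dense, then $h(F)\ge1/(48n^4)$.

*Proof.* Choose a prime $p\in(6n^4,12n^4]$ and put $m=2n^2$. The class function $\mathrm{tr}(g^p)$ on $\mathbf G^\circ$ contains the irreducible character whose highest weight is $p$ times the highest root of $\mathfrak s_1$. That character has dimension at least $p$. Hence the kernel $\mathrm{tr}((a^{-1}b)^p)$ has rank at least $p^2\ge m$ on each component.

The entries of $a^{-1}$ are linear in those of $a$, since $a$ preserves the Killing form. By density, there are $a_i,b_j\in F$ with
$$\Delta=\det\big[\mathrm{tr}((a_i^{-1}b_j)^p)\big]_{i,j\le m}\ne0.$$
Fix a gauge and put $\Pi_v=\prod_i\|(a_i)_v\|^p\|(b_i)_v\|^p$. At finite places, $|\Delta|_v\le\Pi_v$. At archimedean places, Hadamard's inequality gives $|\Delta|_v\le(n\sqrt m)^m\Pi_v$.

As integer polynomials,
$$\mathrm{tr}((xy)^p)\equiv\sum_{k,l}x_{kl}^py_{lk}^p\pmod p.$$
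The right side is a kernel of rank at most $n^2$. Expanding the determinant by rows therefore gives $|\Delta|_v\le p^{-(m-n^2)}\Pi_v$ for $v\mid p$. If $h_P\le H$ on $F$, the product formula yields
$$0\le n^2\log(2n^4)-n^2\log p+4n^2pH.$$
Thus $H\ge1/(4p)$. ∎

### B.2 Preventing Cancellation

**Lemma B.2.** There are $D,m\le\mathrm{poly}(n)$ with the following property. If $F\subseteq\mathbf G(\mathbb F)$ is $D$-dense and $h_P\le H$ on $F$, then there are $b_1,\dots,b_m\in F$ such that, for all $g,x\in\mathbf G(\mathbb F)$,
$$\frac1m\sum_jh_P(gb_jx)\ge h_P(x)+\tfrac12h_P(g)-\mathrm{poly}(n)(H+1).\tag{2}$$

*Proof.* Let $F$ be dense in the component $Z$. All elements of $Z$ map $\mathfrak s_i$ to the same ideal $\mathfrak s_{i'}$. Let $c_i(b)$ be the matrix entry of $b$ between their highest root vectors. Given $v,i$ and $u,u'\in U_v^\circ$, call $b$ *$r$-small* if $|c_i(ub_vu')|_v<e^{-r}$.

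*Step 1: a large set with few small elements.* Let $V_k$ be the space of polynomials of degree at most $k$ restricted to $Z$. Since $\dim V_k\le(k+1)^{n^2}$, some $k\le\mathrm{poly}(n)$ satisfies $\dim V_{k-1}\ge\frac{31}{32}\dim V_k$. Take $D\ge k$ and put $q=\dim V_k$. Choose a $q$-element set $F^*\subseteq F\cap Z$ on which evaluation of $V_k$ is bijective.

By irreducibility of the adjoint representation, $Z$ spans $\mathrm{Hom}(\mathfrak s_i,\mathfrak s_{i'})$. For any nonzero linear form $\lambda$ on this space, $\lambda V_{k-1}$ therefore has dimension at least $31q/32$. In particular, $\lambda$ vanishes on at most $q/32$ elements of $F^*$.

Choose a monomial basis of $V_k$ with at least $31q/32$ members divisible by $c_i$. Let $\Delta_i\ne0$ be its evaluation determinant on $F^*$. This determinant is unchanged by left or right translation by $\mathbf G^\circ$, because $\mathbf G^\circ$ has no nontrivial characters. Put
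$$r_{v,i}=32\Big(\epsilon_v\kappa+\frac kq\sum_{b\in F^*}\ell_v(b_v)-\frac1q\log|\Delta_i|_v\Big).$$
Here $\kappa=\mathrm{poly}(n)$ absorbs the factorials in determinant expansions and the comparison of archimedean coordinates with norms.

The Leibniz expansion gives $r_{v,i}\ge0$. It also shows that, for any $u,u'$, at most $q/16$ elements are $r_{v,i}$-small. Otherwise every term would contain more than $q/32$ factors smaller than $e^{-r_{v,i}}$, contradicting the definition of $r_{v,i}$. By the product formula,
$$\sum_{v,i}w_vr_{v,i}\le\mathrm{poly}(n)(H+1).$$

*Step 2: a crude bound.* Suppose $B\subseteq F^*$ restricts to a basis of $\mathrm{Hom}(\mathfrak s_i,\mathfrak s_{i'})$, with determinant $\delta$. The number
$$\epsilon_v\kappa+\sum_{b\in B}\ell_v(b_v)-\log|\delta|_v$$
is nonnegative. If $r$ is at least this number, expansion along the column $c_i$ shows that the elements of $B$ cannot all be $r$-small. Let $r'_{v,i}$ be the sum of these numbers over all such $B$. There are at most $q^{n^2}$ choices of $B$, so
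$$\sum_{v,i}w_vr'_{v,i}\le2^{\mathrm{poly}(n)}(H+1).$$

*Step 3: sampling.* The sets $\{b:|\lambda(b)|_v<c\}$, with $\lambda$ linear, have VC dimension at most $n^4+1$. At archimedean places, they are defined by real linear inequalities in $b\otimes\bar b$. At finite places, among any $n^2+1$ matrices one is a combination of the others with coefficients of absolute value at most 1, which prevents shattering.

Draw $b_1,\dots,b_m$ independently and uniformly from $F^*$. Call $(v,i)$ *bad* if, for some $u,u'$, more than $m/4$ samples are $r_{v,i}$-small. By Hoeffding's inequality and a union bound, this has probability at most $2^{\mathrm{poly}(n)}e^{-m/15}$. The same bound applies to the event that a hyperplane in some $\mathrm{Hom}(\mathfrak s_i,\mathfrak s_{i'})$ contains more than $m/4$ samples.

For a sufficiently large $m=\mathrm{poly}(n)$, Markov's inequality gives a sample with no such hyperplane and with $\sum_{\text{bad}}w_vr'_{v,i}\le H+1$. Set $\tilde r_{v,i}=r'_{v,i}$ at bad pairs and $\tilde r_{v,i}=r_{v,i}$ elsewhere. For all $v,i,u,u'$, at most $m/4$ samples are now $\tilde r_{v,i}$-small.

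*Step 4: products.* Write $g_v=ytu$ and $x_v=u't'y'$, with $y,y'\in U_v$, $u,u'\in U_v^\circ$, and $t,t'$ dominant. Take norms along the chain of ideals through $\mathfrak s_i$ and $\mathfrak s_{i'}$. If $b$ is not $\tilde r_{v,i}$-small, the entry $c_i$ gives
$$\log\|g_vb_vx_v\|\ge\log\|x_v\|+\log\|g_v\|-\tilde r_{v,i}.$$
For every $b$, submultiplicativity gives
$$\log\|g_vb_vx_v\|\ge\log\|x_v\|-\log\|g_v\|-\log\|b_v\|.$$
Average over the sample, and sum over $i$ and $v$ with weights $w_v$, to obtain (2). ∎

### B.3 Approximate Centres

The next lemma is an analogue of the core-sets of Bădoiu and Clarkson (2003) for a weighted sum of distances. Its proof uses the stability argument of Bousquet and Elisseeff (2002).

**Lemma B.3.** Give a finite product of proper CAT(0) spaces the metric $\sum_vw_vd_v$. Let $\mathcal Y$ be a finite nonempty set within distance $R>0$ of a point $o$. For $0<\eta\le1/2$ and $M=\lceil\eta^{-6}\rceil$, there are a point $z$ and $y_1,\dots,y_M\in\mathcal Y$ such that every factorwise isometry taking all $y_j$ into $\mathcal Y$ moves $z$ by $O(\eta R)$.

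*Proof.* For a probability measure $\mu$ on $\mathcal Y$, define
$$s_v=\mathbb E_\mu d_v(o,y)+\frac R{\sum_{v'}w_{v'}},\qquad\varphi_{v,y}(x)=\sqrt{s_v^2+d_v(x,y)^2}.$$
Then $\sum_vw_vs_v\le2R$. Each $\varphi=\varphi_{v,y}$ is 1-Lipschitz. If $x''$ is the midpoint of $x$ and $x'$, then
$$\varphi(x)+\varphi(x')-2\varphi(x'')\ge\frac{2s_v^2\,d_v(x,x')^2}{(\varphi(x)+\varphi(x'))^3}.\tag{3}$$
To see this, place the comparison triangle at height $s_v$ in $\mathbb R^3$, with $y$ above the origin. Then use $|a|+|b|-|a+b|\ge2|a\wedge b|^2/(|a|+|b|)^3$.

Thus $\mathbb E_\mu\varphi_{v,y}$ has a unique minimizer $z_v$, which depends continuously on $\mu$, and its minimum is at most $2s_v$. Put $\Psi_y(\mu)=\sum_vw_v\varphi_{v,y}(z_v)$. Apply Brouwer's theorem to the projection of $\mu+\Psi(\mu)$ onto the simplex. It gives a measure supported on the maximizers of $y\mapsto\Psi_y(\mu)$.

Fix this measure, sample $y_1,\dots,y_M$ from it, and set
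$$E_v(x)=\frac1M\sum_j\big(\varphi_{v,y_j}(x)-\varphi_{v,y_j}(z_v)\big).$$
If $g$ takes the sample into $\mathcal Y$, maximality gives
$$\sum_vw_vE_v(g^{-1}z_v)\le0.\tag{4}$$
Let $\lambda=1/(2\cdot17^3)$ and $\Xi_v=\sup_x\,[2\lambda\eta\,d_v(x,z_v)-E_v(x)]$. We claim that $\mathbb E\,\Xi_v=O(\eta^2s_v)$. The claim gives a sample with $\sum_vw_v\Xi_v=O(\eta^2R)$, and (4) then proves the lemma.

To prove the claim, drop $v$ and rescale so that $s=1$. Let $\hat x$ minimize $E(x)+\lambda d(x,z)^2$, and call the minimum $-\xi\le0$. This objective exceeds its minimum by at least $\lambda d(x,\hat x)^2$. Replacing one sample changes it by a $2/M$-Lipschitz function, and hence moves $\hat x$ by at most $1/(\lambda M)$. The new minimizer is independent of the replaced sample. Since $z$ minimizes the population loss, it follows that $\mathbb E\,\xi\le1/(\lambda M)$.

By the Markov and Chebyshev inequalities, with probability $1-O(\eta^4)$ we have $\xi\le\lambda\eta^2$, and $\varphi_{y_j}(z)\le8$ for at least half of the samples. On this event, (3) gives $E(x)\ge4\lambda\eta^2$ when $d(x,z)=2\eta$. By convexity, $E(x)\ge2\lambda\eta\,d(x,z)$ beyond that radius. Inside it, $E(x)\ge-5\lambda\eta^2$. Hence $\Xi\le9\lambda\eta^2$.

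For the remaining event, let $Q$ be the $\lceil3M/4\rceil$-th smallest value of $\varphi_{y_j}(z)$. The triangle inequality gives $E(x)\ge d(x,z)/2-2Q$, so $\Xi\le2Q$. Also $\Pr(Q>t)\le2^M(2/t)^{M/4}$ for $t\ge2$, so $\mathbb EQ^2=O(1)$. By Cauchy–Schwarz, this event contributes $O(\eta^2)$. ∎

### B.4 Proof of Proposition 4.3

Take $D$ large enough for Lemmas B.1 and B.2. Suppose that $S_A(\tau)$ is $D$-dense whenever $1\le|\tau|\le K$.

We may assume that $A\subseteq\mathbf G(\mathbb F)$ for a number field $\mathbb F$. Indeed, distinctness of the elements of $A$ and all the density assumptions are witnessed by finitely many nonzero matrix entries and determinants. Adjoin their inverses to the $\mathbb Q$-algebra generated by the entries of $A$. By the Nullstellensatz, this algebra has a homomorphism to $\overline{\mathbb Q}$, which preserves the assumptions.

Let
$$H=\min_{1\le|\tau|\le K-1}h(S_A(\tau)).$$
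Lemma B.1 gives $H\ge1/(48n^4)$. Choose a minimizing $\tau_0$ and a gauge with $h_P\le2H$ on $S_A(\tau_0)$. Let $x$ maximize $h_P$ on $A$.

Apply Lemma B.2 to $S_A(\tau_0\cup\{x\})$. Put $\tau_1=\{b_1x,\dots,b_mx\}\subseteq A$ and $A_1=S_A(\tau_1)$. For $g\in A_1$, every $gb_jx$ lies in $A$ and so has height at most $h_P(x)$. Inequality (2) gives
$$h_P(g)\le\mathrm{poly}(n)(H+1)\le\mathrm{poly}(n)H.$$

Apply Lemma B.3 to the points $(aP_vo)_v$, $a\in A_1$. For this purpose we may take $P_vo\in\mathcal X_v$, by restricting the infimum defining $h$ to such gauges throughout. Lemmas B.1 and B.2 hold unchanged under this restriction. Only finitely many places matter, since elsewhere $P_v=1$ and $A_1\subseteq U_v$.

With $\eta=1/\mathrm{poly}(n)$, we obtain $\tau_2\subseteq A_1$ of size at most $M=\mathrm{poly}(n)$, and a centre. The centre defines a gauge $P'$ of the same kind, with $h_{P'}\le H/2$ on $S_{A_1}(\tau_2)$.

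Now $\tau_2\tau_1\subseteq A$ and $S_A(\tau_2\tau_1)\subseteq S_{A_1}(\tau_2)$. For $K=Mm+1$, this contradicts the definition of $H$. ∎

## C Proofs for the Anchor

### C.1 Proof of Lemma 4.4

Let $\mathcal P_k$ be the space of functions on $\mathbf G$ that are polynomials of degree at most $k$ on each component. It is translation-invariant and has dimension at most $n!(k+1)^{n^2}$. By thinness, some $\psi\in\mathcal P_D$ vanishes on $F$ but on no entire component.

Let $r(k)=\dim\mathcal P_k|_F$. The dimension bound gives $D\le k\le\mathrm{poly}(n,D)$ with $r(k)\le2r(k-D)$. Let $E\subseteq\mathcal P_k^*$ be the span of the evaluations at points of $F$, and define
$$\lambda(g)=\frac{\dim(E+gE)}{\dim E}-1,\qquad Y_s=\{g:\lambda(g)\le s\}.$$
The sets $Y_s$ are symmetric and Zariski closed, and $Y_sY_t\subseteq Y_{s+t}$.

For generic $g\in\mathbf G^\circ$, the function $\psi$ has no zero on $gF$. The space $\psi\mathcal P_{k-D}$ then vanishes on $F$ and has dimension $r(k-D)$ on $gF$. Hence $\lambda(g)\ge1/2$ for generic $g\in\mathbf G^\circ$.

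Put $t=1/(8n(n+1))$. For $1\le j\le n+1$, let $\mathbf H_j$ be the closed group generated by the sets $WW^{-1}$, where $W$ runs over the irreducible components of $Y_{jt}$. These sets are irreducible and contain $1$. Each strict enlargement of the closure of a product of them raises its dimension. Thus $\mathbf H_j$ is connected and is the closure of a product of at most $n$ of them. It follows that $\mathbf H_j\subseteq Y_{1/4}$ and $\dim\mathbf H_j<n$.

The groups $\mathbf H_j$ increase, so $\mathbf H_j=\mathbf H_{j+1}=:\mathbf H$ for some $j$. For $g\in Y_t$, the identity $gWW^{-1}g^{-1}=(gW)(gW)^{-1}$ shows that $g$ normalizes $\mathbf H$. Each irreducible subset of $Y_t$ lies in one coset of $\mathbf H$. If $F$ is real, the construction is stable under complex conjugation.

It remains to choose $\tau$. Let $V\supseteq F$ be the set of points whose evaluations lie in $E$, and let $F_0\subseteq F$ index a basis of $E$. If $g\notin Y_t$, then $\{a\in F_0:ga\notin V\}$ has more than $t|F_0|$ elements. Apply the zero-pattern bound to the functions $g\mapsto u(ga)$, with $a\in F_0$ and $u$ in a basis of $E^\perp$. It shows that at most $2^{\mathrm{poly}(n,D)}$ such subsets occur. A random sample $\tau\subseteq F_0$ of polynomial size meets all of them with positive probability. For this sample,
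$$S_F(\tau)\subseteq\{g:g\tau\subseteq V\}\subseteq Y_t.$$
The group $\mathbf G$ is defined in $GL_n$ by quadratic equations. The middle set therefore has at most $n!\max(k,2)^{n^2}$ irreducible components, which bounds the number of cosets. ∎

### C.2 Proof of Theorem 4.2

Fix a basis $\sigma_0\subseteq X$. We maintain a set $\sigma\supseteq\sigma_0$ and a connected compact group $H$, normalized by $S(\sigma)$, such that $S(\sigma)$ meets at most $J$ cosets of $H$. Initially $\sigma=\sigma_0$, $H=SO(d)$ and $J=2$.

**Reduction to a torus.** Suppose $H$ is nonabelian. Let $\mathfrak s$ be the complexification of its derived Lie algebra, so that $n\le d^2$. The adjoint action maps the normalizer $N(H)$ into $\mathbf G(\mathbb R)$, and maps $H$ onto $\mathbf G^\circ(\mathbb R)$.

Apply Proposition 4.3 to $A=\mathrm{Ad}(S(\sigma_0)\cap N(H))$, obtaining $\tau_1$. Apply Lemma 4.4 to $F=S_A(\tau_1)$, obtaining $\tau_2$ and $\mathbf H$. Lift each element of $\tau_2\tau_1\subseteq A$ to some $a\in S(\sigma_0)\cap N(H)$, and add $a\sigma_0$ to $\sigma$. This adds $\mathrm{poly}(d)$ points. For the enlarged set, $\mathrm{Ad}\,S(\sigma)\subseteq S_F(\tau_2)$.

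The group $H'=\{h\in H:\mathrm{Ad}\,h\in\mathbf H\}$ has smaller dimension than $H$. It is normalized by $S(\sigma)$, which meets at most $2^{\mathrm{poly}(d)}J$ of its cosets.

The group $\mathbf H(\mathbb R)$ is connected, because $\mathbf H$ is connected and compact linear groups are real algebraic. So $H'$ has at most as many components as the centre of $H$. This is at most $2^d$, since a compact simple group of rank $r$ has centre of order at most $2^r$. Replace $H$ by the identity component of $H'$.

After at most $d^2$ rounds, $H$ is a torus, and both $|\sigma|$ and $\log J$ are at most $\mathrm{poly}(d)$.

**Reduction to a finite group.** Let $H_0$ be the group generated by $H\cap S(\sigma)^{-1}S(\sigma)$. It is finitely generated and abelian, so there is a homomorphism $\pi:H_0\to\mathbb R$ whose kernel has some finite order $q$. Choose $a,b\in S(\sigma)$ in one $H$-coset with $\pi(a^{-1}b)$ maximal, and put $\sigma'=\sigma\cup a\sigma\cup b\sigma$.

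Suppose $g,g'\in S(\sigma')$ lie in one $H$-coset. Comparing the pairs $(ga,g'b)$ and $(g'a,gb)$ with the maximal pair gives $\pi((ga)^{-1}g'a)=0$. Hence $(g^{-1}g')^q=1$. So $\sigma'$ and $T=\{h\in H:h^q=1\}$ form a $J$-anchor. ∎

## D Proofs for Isolation

### D.1 Three Elementary Lemmas

**Lemma D.1.** If a family of $\mathbb F_2$-valued functions separates $m$ points, then every function from these points to $\mathbb F_2$ is a polynomial of degree at most $\log_2m$ in the family.

*Proof.* Use induction on $m$. Choose a nonconstant member $x$, replacing it by $1-x$ if necessary so that $x=1$ on at most half of the points. Interpolate by $u_0$ on $\{x=0\}$. Then add $xu_1$, where $u_1$ interpolates the error on $\{x=1\}$. ∎

The next proof is a variant of Bogolyubov's Fourier argument.

**Lemma D.2.** Let $M$ be an abelian group of odd order. Suppose that $B\subseteq M$ contains $0$, is closed under $x\mapsto2x$, and has density at least $2^{-L}$ for an integer $L\ge1$. Then every element of $\langle B\rangle$ is a sum of $O(L^5)$ elements of $B$.

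*Proof.* Assume $M=\langle B\rangle$, and let $\mu$ be uniform on $B$. The function
$$\|\xi\|=(1-|\hat\mu(\xi)|^2)^{1/2}=\big(\tfrac12\mathbb E_{x,y\sim\mu}|\xi(x)-\xi(y)|^2\big)^{1/2}$$
on $\widehat M$ is subadditive and invariant under doubling. Parseval's identity gives $\sum|\hat\mu|^2\le2^L$. Hence at most $2^{L+1}$ characters have norm at most $1/2$.

Put $l=L+2$ and $\varepsilon=1/(2l^2)$, and let $Z$ be generated by the characters of norm at most $\varepsilon$. For such a character $\xi$, binary expansion gives $\|j\xi\|\le l\varepsilon$ for $0\le j<2^l$. So $\xi$ has order less than $2^l$, and this bound holds on all of $\langle\xi\rangle$. Any $l$ such characters generate a group on which the norm is at most $1/2$. Each strict enlargement at least doubles a group, so $|Z|<2^l$.

In the Fourier expansion of $|M|\mu^{*t}$, the characters outside $Z$ contribute at most $2^L(1-\varepsilon^2)^{(t-2)/2}$. This is less than 1 for some $t=O(L^5)$. The contribution of $Z$ has mean 1 and is constant on cosets of $Z^\perp$. So the $t$-fold sumset of $B$ contains a whole coset of $Z^\perp$.

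Finally, $M/Z^\perp$ has order less than $2^l$ and is generated by at most $l$ elements of $B$. By binary expansion, each of its elements is a sum of at most $l^2$ elements of $B$. ∎

**Lemma D.3.** Let $T_2$ be a finite abelian 2-group generated by $d$ elements. Every translation-invariant subspace of $\overline{\mathbb F}_2^{\,T_2}$ of dimension at least $|T_2|/J$ contains the indicator of a subgroup of order at most $(2dJ)^d$.

*Proof.* Write $T_2=\prod_{i\le d}\langle t_i\rangle$, with $t_i$ of order $q_i$. With $x_i=t_i-1$, the group algebra is $\overline{\mathbb F}_2[x_1,\dots,x_d]/(x_i^{q_i})$. The annihilator of the subspace is an ideal $I$ of codimension at least $|T_2|/J$.

Give $x^a$ the weight $\sum a_i/q_i$, and break ties lexicographically. If $x^a$ is the lowest monomial of an element of $I$, then so is each nonzero monomial multiple of $x^a$. Therefore
$$\frac1J\le1-\prod_i\Big(1-\frac{a_i}{q_i}\Big)\le\sum_i\frac{a_i}{q_i}.$$
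So every monomial occurring in $I$ has some $a_i\ge q_i/(dJ)$. Let $b_i$ be the largest power of two not exceeding $\max(1,q_i/(dJ))$. Then $I$ lies in the ideal generated by the elements $x_i^{b_i}=t_i^{b_i}-1$. Hence the subspace contains the indicator of $\prod_i\langle t_i^{b_i}\rangle$. ∎

### D.2 Proof of Theorem 4.5

Here *low order* means order $\mathrm{poly}(d,|\sigma|,\log J)$. Probes are evaluated on $X$ and have coefficients in $\overline{\mathbb Q}_2$. Write $T=T_2\times T'$, where $T_2$ is a 2-group and $|T'|$ is odd. Let $\Gamma$ be the normalizer of $T$ in $G$. The probe
$$a(g)=\sum_{t\in T}\prod_{s\in\sigma}f_X(gts)$$
is $T$-invariant, nonzero at $1$, and supported on at most $J$ cosets of $T$ in $\Gamma$.

**Step 1: removing symmetries in $T_2$.** Let $K_2=T_2\cap\mathrm{Aut}(X)$. The types of the order-one probes that are nonzero at $1$ have common kernel $K_2$ in $T_2$. By Burnside's basis theorem, at most $d$ of these types already have this common kernel.

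For each of them, multiply $a$ by an order-one probe of that type and by one of the opposite type, both nonzero at $1$. The latter exists by Galois conjugation. Call the product $a$ again.

Probes are left-invariant under $\mathrm{Aut}(X)$. So if $a(\gamma)\ne0$, all the chosen types are trivial on $\gamma^{-1}K_2\gamma$, and $\gamma$ normalizes $K_2$. We may therefore replace $\Gamma$ by $N_\Gamma(K_2)/K_2$ and $T$ by $T/K_2$. Probes descend to this quotient, and $T'$ is unchanged. Writing $\mathsf A$ for the image of the symmetries of $X$ in the new $\Gamma$, we have $\mathsf A\cap T_2=1$.

Call a probe *integral* if all its values on $\Gamma$ have absolute value at most 1. Integral probes reduce to functions with values in $\overline{\mathbb F}_2$.

We will use the following observation for both $T'$ and $T$. If an integral invariant probe separates two points after reduction, then so does a rational one of the same order. Indeed, it lies in the span of finitely many rational invariant probes. The integral elements of their rational span have a basis with linearly independent reductions. The given probe is an integral combination of this basis, so some basis element separates the points.

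**Step 2: an analogue of Lemma 2.4 modulo 2.** Let $O_k\subseteq\widehat{T'}$ be the set of types of integral probes of order $k$ that are units at $1$. Then $0\in O_k$ and $O_k+O_l\subseteq O_{k+l}$. Applying a lift of Frobenius to the coefficients shows that $O_k$ is closed under doubling. We claim that, for some low order $K$,
$$\chi\in O_1\implies\langle\chi\rangle\subseteq O_K.\tag{5}$$

The $r\le d$ distinct weights of $T'$ on $\mathbb C^d$ generate $\widehat{T'}$, and $\Gamma$ permutes them. Thus $\widehat{T'}$ is a quotient of $\mathbb Z^r$, on which $\Gamma$ acts by permutation matrices. Fix a lift of $\chi$ to $\mathbb Z^r$. For an additive group $\Lambda$ of integer matrices, let $\Lambda\chi$ be the resulting subgroup of $\widehat{T'}$.

Let $k_0$ be the order of $a$, and put $k_j=j(k_0+3)$. Starting from $\Lambda_0=0$, we construct $\Lambda_j$ such that $O_{k_j}$ has density at least $J^{-j}$ in $\Lambda_j\chi$.

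Put $\Lambda'=\Lambda_j+\mathbb ZI$. The set $(O_{k_j}\cap\Lambda_j\chi)+\langle\chi\rangle$ has density at least $J^{-j}$ in $\Lambda'\chi$. By Lemma 2.4, each $\psi$ in this set is the type of a probe $u$ of order $k_j+3$ with $u(1)\ne0$. Scale $au$ so that its maximum absolute value is 1, attained at some $\gamma$. Right translation by $\gamma$ shows that the conjugate character $\gamma\psi$ lies in $O_{k_{j+1}}$.

There are at most $J$ choices for $\gamma T$. One permutation matrix $\pi$ therefore serves at least a $1/J$ fraction of these characters. Set $\Lambda_{j+1}=\pi\Lambda'$.

Multiplication by $\pi$ is an isometry for the Frobenius norm. If $I\notin\Lambda_j$, adjoining $I$ either raises the rank and multiplies the covolume by at most $\sqrt r$, or at least halves the covolume. The rank is at most $r^2$, and an integer lattice has covolume at least 1 in its span. Hence $I\in\Lambda_j$ for some $j=O(d^2\log(d+1))$.

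For this $j$, the set $O_{k_j+1}\cap\Lambda_j\chi$ contains $\chi$. Applying Lemma D.2 to it proves (5).

**Step 3: separating $T'$-cosets.** Suppose that all integral $T'$-invariant probes of order $K'=(2d+1)K$ have equal reductions at $1$ and $\gamma$. Apply Lemma 2.3 to the reductions of integral probes on $T'$ and $\gamma T'$. Since $|T'|$ is odd, projection onto a type preserves integrality. Condition 1 then follows from (5) and right translation.

We obtain $t\in T'$ with $f_X(\gamma p)\equiv f_X(tp)\pmod2$ for every $p$. Both sides lie in $\{0,1\}$, so they are equal, and $\gamma\in\mathsf AT'$.

By right translation, the same probes separate $\gamma$ from $\gamma'$ unless $\gamma\gamma'^{-1}\in\mathsf AT'$. In particular they separate the elements of $T_2$, because $\mathsf A\cap T_2=1$.

**Step 4: a delta function on $T_2$.** As in Step 1, the 2-parts of at most $d$ types occurring at $1$ generate $\widehat{T_2}$. By Lemma 2.4, the $T'$-invariant probes of order $3d$ restrict to all functions on $T_2$.

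Their products with $a$ form a space of dimension at least $|T_2|$, supported on $J$ cosets of $T$. The reductions of its integral elements form a space of the same dimension, by Gaussian elimination with pivots of maximal absolute value. On some coset this space has dimension at least $|T_2|/J$. Translate that coset to $T$.

Lemma D.3 gives an integral $T'$-invariant probe that reduces on $T_2$ to the indicator of a subgroup of order at most $(2dJ)^d$. By Step 3 and Lemma D.1, a further factor of low order selects the identity within that subgroup. We obtain an integral $T'$-invariant probe $w$ of low order that reduces on $T_2$ to the indicator of $1$.

**Step 5: separating $T$-cosets.** Suppose that all integral $T$-invariant probes of order $3\,\mathrm{ord}(w)+K'$ have equal reductions at $1$ and $\gamma$. Let $\omega(t)$ be the reduction of $w(\gamma t)$ for $t\in T_2$. Then
$$\sum_t\omega(t)=1,\qquad\sum_t\omega(t)\,\omega(ts)\,\omega(ts')=0\quad(s,s'\in T_2,\ s\ne1).$$
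The group algebra of $T_2$ in characteristic two is local. The first identity therefore makes $\omega$ a unit, so its translates span all functions on $T_2$. The second identity now gives $\omega(t)\omega(ts)=0$ for $s\ne1$. Thus $\omega$ is the indicator of one element $t_0$.

For any integral $T'$-invariant probe $u$ of order $K'$, the probe $g\mapsto\sum_{t\in T_2}(wu)(gt)$ shows that $u(\gamma t_0)$ and $u(1)$ have equal reductions. Step 3 gives $\gamma\in\mathsf AT$.

**Step 6: lifting.** The support of $a$ is a union of at most $J$ classes $\mathsf A\gamma T$, and every $T$-invariant probe is constant on each class. By Step 5 and right translation, rational integral $T$-invariant probes of low order separate these classes modulo 2.

Lemma D.1 gives, for each class, a probe of low order that reduces to its indicator on the support of $a$. The matrix of their values is congruent to the identity, and is therefore invertible. Some linear combination $u$ of these probes is thus exactly 1 on $\mathsf AT$ and exactly 0 on the other classes. The probe $e=au$ has the required properties. ∎
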